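# Joint Strategy Fictitious Play With Inertia Can Take Triply Exponential Time in Potential Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint Strategy Fictitious Play (JSFP) with inertia is known to settle almost surely at a pure Nash equilibrium in finite generalized ordinal potential games without payoff ties. We determine how long this can take when history is undiscounted and switching probabilities are bounded away from 0 and 1. We construct $n$-player identical interest games with two actions per player, no ties, and $O(n)$-bit utilities in which, from most initial profiles and with probability tending to one, no pure equilibrium is played during the first $2^{2^{\Omega(2^n)}}$ stages. This is one exponential more than the strongest lower bound known to us for fictitious play in potential games. We also prove a matching upper bound. Over two-action potential games without ties and with utilities in $\{0,\dots,M\}$, where $M\ge 2^{Cn}$ for a suitable constant $C$, the worst median settling time is $M^{2^{2^{n+O(\log n)}}}$. Finally, triply exponential delay already occurs in congestion games with $O(n^2)$ resources and nondecreasing $O(n)$-bit costs.**

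***Index Terms*—Congestion games, convergence time, inertia, joint strategy fictitious play (JSFP), potential games.**

## I. Introduction

We study the time that a simple learning rule needs to reach equilibrium in a repeated game with many players. In Joint Strategy Fictitious Play (JSFP), each player records the total utility that each of its actions would have earned so far. With inertia, a player whose action no longer has the highest total switches only with some probability. Marden, Arslan, and Shamma [1] proved that this rule settles almost surely at a pure Nash equilibrium in every finite generalized ordinal potential game without ties.

The speed of convergence was left open in [1], whose conclusion suggests a rate exponential in the numbers of players and actions. The constants in the proof give much less. For $n$ players with two actions each and $O(n)$-bit utilities, they yield a bound with four nested exponentials in $n$.

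We show that the correct number of exponentials is three. The lower bound holds with high probability, from most initial profiles, in identical interest games, and for the first visit to a pure equilibrium. A triply exponential lower bound also holds for congestion games of polynomial description length. Congestion games are the motivating application of [1].

We now review the related work. Classical fictitious play (FP) converges in beliefs in identical interest games [3]. Its continuous-time version converges exponentially fast from almost every initial condition in regular potential games, with a constant depending on the game and the initial condition [5]. Brandt, Fischer, and Harrenstein [6] showed that FP can take time exponential in the description of a potential game. Panageas, Patris, Skoulakis, and Cevher [7] gave a lower bound exponential in the number of actions for two players.

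The strongest result that we know is due to Anagnostides, Panageas, Patris, and Sandholm [8]. They show that FP needs $2^{\Omega(2^n)}$ stages in an identical interest game with $n$ players, two actions each, and $O(n)$-bit utilities. Play follows a long induced path in the hypercube, and each step takes much longer than the one before. We borrow the induced path from [8] and the growth of waiting times from [7], [8].

These two ideas alone cannot give a third exponential, because an improvement path has fewer than $2^n$ steps. We make the potential fall repeatedly. Play climbs a ladder with $\Omega(2^n)$ rungs. At each rung, with probability bounded away from zero, three players switch simultaneously and send play back to the bottom. Thus $2^{\Omega(2^n)}$ attempts are needed, and each attempt multiplies the waiting time.

The difficulty lies in the simultaneous switches. Three totals must cross zero at almost the same stage after enormous random waits, although inertia perturbs them at every move. In deterministic dynamics, identical copies of a player stay together by symmetry, as in the recent counterexample for regret matching in [9]. Independent inertia breaks this symmetry. Our main device is a three-player game that restores the synchronization.

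The upper bounds follow the method of [1], [4], which exhibits a sequence of inertia outcomes that leads to equilibrium. We find much shorter sequences. In exact potential games their length is bounded independently of the utilities.

Section II gives the model and the main results, and Section III proves the upper bounds. Section IV constructs the slow games and realizes them as congestion games. Section V concludes. The Appendix analyzes play in the slow games.

## II. Settling Time of JSFP With Inertia

### A. Setup

A finite game has players $1,\dots,n$, action sets $Y_i$, and utilities $U_i:Y\to\mathbb R$, where $Y=Y_1\times\dots\times Y_n$ and $|Y|\ge2$. A *deviation* is a pair $(y,y_i')$ with $y\in Y$ and $y_i'\in Y_i\setminus\{y_i\}$. Its *gain* is $U_i(y_i',y_{-i})-U_i(y)$. The number of deviations is

$$Q:=|Y|\sum_i(|Y_i|-1).$$

A profile is a *pure Nash equilibrium*, or simply an *equilibrium*, if no deviation from it has positive gain.

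*Definition 2.1 ([2]):* A game is a **potential game** if there is a function $\phi:Y\to\mathbb R$ such that the gain of every deviation equals the resulting change in $\phi$. It is a **generalized ordinal potential game** if there is a function $\phi$ that increases along every deviation of positive gain. It is an **identical interest game** if all players have the same utility function.

As in [1], we exclude ties.

*Assumption 2.1:* No deviation has gain zero.

Let $M_u$ and $m_u$ be the largest and smallest absolute values of a gain, and put $\gamma:=M_u/m_u$. If all utilities lie in $\{0,\dots,M\}$, then $\gamma\le M$.

### B. JSFP With Inertia

Play starts at a profile $y(0)$. The *score* of action $a\in Y_i$ at stage $t$ is

$$V_i^a(t):=\sum_{s=0}^{t-1}U_i(a,y_{-i}(s)).$$

Player $i$ is *discontent* at stage $t\ge1$ if $y_i(t-1)$ does not maximize $V_i^a(t)$. The process of [1] obeys two rules.

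1. A player who is not discontent repeats its action.
2. A discontent player draws a *candidate* from some distribution on the maximizers of $V_i^a(t)$. It switches to the candidate with probability $\alpha_i(t)$, and otherwise repeats its action.

The distributions and the probabilities $\alpha_i(t)$ may depend on the history. Given the history, all draws are independent.

*Assumption 2.2:* There is a constant $\varepsilon\in(0,1/2]$ such that $\varepsilon\le\alpha_i(t)\le1-\varepsilon$ for all $i$ and $t$.

A stage is *active* if some player is discontent. Stage $t$ is *calm* if $y_i(t)$ maximizes $V_i^a(t)$ for every $i$. Stage 0 and all inactive stages are calm. An active stage is calm exactly when every discontent player switches.

The *hitting time* $\tau$ is the first stage at which an equilibrium is played. The *settling time* $T\ge\tau$ is the first stage from which a single equilibrium is played forever.

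### C. Main Results

*Theorem 2.1:* Fix $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$. There are constants $c,C>0$ with the following property. For all integers $n\ge C$ and $M\ge2^{Cn}$, there is an $n$-player identical interest game with two actions per player and utilities in $\{0,\dots,M\}$, satisfying Assumption 2.1, such that

$$\mathbf{Pr}\left[\tau\le M^{\exp(c2^n)}\right]\le\exp(-c2^n)$$

for all but a fraction $\delta$ of the initial profiles and for every process satisfying Assumption 2.2.

The game is described in Section IV-A, and the proof is in the Appendix.

*Theorem 2.2:* Under Assumptions 2.1 and 2.2, for every initial profile and every integer $j\ge1$,

$$\mathbf{Pr}\left[T\ge(\gamma+2)^{jK}\right]\le\left(1-\varepsilon^{nK}\right)^j,\tag{1}$$

where one may take

1. $K=\lceil\gamma+1\rceil|Y|$ in a generalized ordinal potential game;
2. $K=11n^3Q$ in a potential game.

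By the first part, three exponentials suffice in two-action generalized ordinal potential games without ties and with $O(n)$-bit integer utilities. The second part gives a sharper match.

*Corollary 2.1:* Fix $\varepsilon$. Let $T^*(n,M)$ be the supremum of the median of $T$ over all $n$-player two-action potential games with utilities in $\{0,\dots,M\}$, all initial profiles, and all processes, subject to Assumptions 2.1 and 2.2. There is a constant $C$ such that, for $n\ge C$ and $M\ge2^{Cn}$,

$$n-C\le\log_2\log_2\log_M T^*(n,M)\le n+5\log_2n+C.$$

*Proof:* The lower bound follows from Theorem 2.1. For the upper bound, use (1) with $K=11n^42^n$ and $j=\lceil\varepsilon^{-nK}\rceil$. □

### D. Comparison With Fading Memory

Reference [1] also treats scores that are discounted by a fixed factor. In that case, $O(\log(\gamma+1))$ repetitions of a profile outweigh the entire past. The constants in the proof of [1, Theorem 3.1] then bound the expected settling time by $\exp(O(n|Y|\log(\gamma+1)))$. For two actions and $O(n)$-bit utilities, this is doubly exponential in $n$. Theorem 2.1 therefore separates the two algorithms of [1] by a full exponential.

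## III. Upper Bounds

### A. Schedules

A *schedule* specifies, at each active stage, which discontent players are to switch. It may use the history and the candidates just drawn. At any active stage, the players obey a given schedule with conditional probability at least $\varepsilon^n$.

*Proposition 3.1:* Suppose that after any calm stage there is a schedule that, if obeyed, allows fewer than $K$ further active stages. Then (1) holds.

*Proof:* Divide the active stages into consecutive blocks of $K$. In each block, ask all discontent players to switch at the first stage, which makes that stage calm, and then apply the schedule. With conditional probability at least $\varepsilon^{nK}$ these requests are obeyed, and then no further block begins. Hence the probability of more than $jK$ active stages is at most $(1-\varepsilon^{nK})^j$.

Let $t$ be zero or an active stage. If $y(t)$ is not an equilibrium, some player has an action of gain at least $m_u$ whose score trails that of its current action by at most $M_ut$. Another active stage therefore occurs by stage $(\gamma+1)t+1$. If $y(t)$ is an equilibrium and $t+1$ is inactive, then all later stages are inactive.

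Consequently the $k$th active stage, if it exists, is at most $(\gamma+2)^{k-1}$. From the last active stage on, play is constant at an equilibrium. □

Define the regrets of player $i$ before and after its decision at stage $t$ by

$$\tilde r_i(t):=\max_aV_i^a(t)-V_i^{y_i(t-1)}(t),\qquad r_i(t):=\max_aV_i^a(t)-V_i^{y_i(t)}(t).$$

Thus $r_i(t)=0$ if player $i$ switches, and $r_i(t)=\tilde r_i(t)$ otherwise. For a discontent player, let $\Delta_i$ be the gain of the deviation from $y(t-1)$ to its candidate. At stage $t-1$, the candidate's score exceeded that of $y_i(t-1)$ by at most $r_i(t-1)$. Therefore

$$0<\tilde r_i(t)\le r_i(t-1)+\Delta_i.\tag{2}$$

### B. Generalized Ordinal Potential Games

*Proof of Theorem 2.2, part 1:* If some candidate has positive gain, let one such player switch. Otherwise let nobody switch.

Every switch increases $\phi$, so there are at most $|Y|-1$ switching stages. By (2), each raises $\max_ir_i$ by at most $M_u$, and every other active stage lowers it by at least $m_u$. This maximum is nonnegative and vanishes at calm stages. Hence at most $(1+\gamma)(|Y|-1)$ active stages follow a calm stage, and Proposition 3.1 applies. □

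### C. Potential Games

To remove the dependence of $K$ on $\gamma$, we allow switches that lose a little potential while removing much regret.

*Proof of Theorem 2.2, part 2:* Start from a calm stage, and put

$$R(t):=\sum_ir_i(t),\qquad\Psi(t):=\phi(y(t))-\frac{R(t)}{2n}.$$

At an active stage $t$, write $R=R(t-1)$ and use the first of the following rules that applies.

* **Type A:** The largest candidate gain $\Delta$ is at least $R/(8n^3)$. One player with this gain switches. By (2), $R(t)\le R+n\Delta$, so $\Psi$ rises by at least $\Delta/2$.
* **Type B:** Some candidate has gain $\Delta\le-R/(4n^2)$. Nobody switches. Then $R(t)\le R-|\Delta|+R/(8n^2)\le R-|\Delta|/2$, so $\Psi$ rises by at least $|\Delta|/(4n)$.
* **Type C:** In the remaining case every candidate has $|\Delta_i|<R/(4n^2)$. One player with the largest $\tilde r_i(t)$ switches. Then $R(t)\le(1-1/n)(R+R/(8n^2))\le R-R/(2n)$, so $\Psi$ does not fall.

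Inactive stages do not lower $\Psi$ either.

*Counting types A and B.* Charge such a stage to the deviation $(y,y_i')$ whose gain $\Delta$ appears in the rule. Put $\theta=\Delta/2$ if $\Delta>0$, and $\theta=|\Delta|/(4n)$ otherwise. Whenever this deviation is charged,

$$\phi(y)-8n^2\theta\le\Psi(t-1)\le\phi(y),$$

and $\Psi$ rises by at least $\theta$. So there are at most $(8n^2+1)Q$ stages of these two types.

*Counting type C.* Call $n$ consecutive stages $t+1,\dots,t+n$ of type C a *window*. Choose a candidate deviation $(y^*,y_i')$ in the window with the largest absolute gain $\Gamma$. By (2), no regret rises by more than $\Gamma$ per stage in the window.

We claim that all regrets at stage $t+n$ are at most $n\Gamma$. Otherwise some player $l$ has $r_l(t+k)>k\Gamma$ for every $k=1,\dots,n$. The player who switches at $t+k$ then differs from $l$ and has regret above $k\Gamma$ before switching. It therefore has not switched earlier in the window. This gives $n$ distinct players other than $l$, a contradiction.

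Thus $R(t+n)\le n^2\Gamma$. Since also $\phi(y^*)\le\phi(y(t+n))+n\Gamma$, we obtain

$$\phi(y^*)-\Psi(t+n)\le3n\Gamma/2.$$

As $\Psi$ never falls, $R(s)\le3n^2\Gamma$ whenever $s\ge t+n$ and $y(s)=y^*$. The chosen deviation can therefore never again be a candidate at a stage of type C. It follows that there are at most $Q$ disjoint windows.

A stage of type C has $R>0$, so the preceding stage is not calm. Each maximal run of type C thus directly follows a stage of type A or B. The run splits into windows and at most $n-1$ further stages. The number of active stages is at most

$$n(8n^2+1)Q+nQ<11n^3Q,$$

and Proposition 3.1 applies. □

## IV. Slow Potential Games and Congestion Games

### A. Construction

All players have actions $\{0,1\}$ and a common utility $\phi$. The *advantage* $a_i(y)$ is $\phi(y)$ minus the value of $\phi$ after player $i$ alone switches. We write $\mathrm{dist}$ for Hamming distance, $\bar x$ for the complement of a binary vector $x$, and $\mathbf 1$ for an all-ones vector. A binary vector is *even* or *odd* according to its number of ones.

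Fix a *track*, meaning an induced path $p_0,\dots,p_L$ in $\{0,1\}^d$. Thus $p_k$ and $p_l$ are adjacent exactly when $|k-l|=1$. There are four groups of players:

* three *racers*, who play the two small games below;
* $d$ *track players*, who record the current rung;
* 132 *mode players*, who record the current task;
* $q\ge2$ *guards*, who lead play to the bottom of the ladder.

Hence $n=d+135+q$. We assume $L\ge n$ and set

$$H:=9L,\qquad E:=13L^2H^2,\qquad B:=16EH^2,\qquad\eta:=\frac1{6LB^2}.$$

Let $\Lambda\ge7H/\eta$ be an integer. In particular, $\Lambda\ge48L^2H^2$.

*The race.* For an even *base* $b\in\{0,1\}^3$, define

$$f_b(x):=0,\ \ 1,\ \ 1-H,\ \ 2-H\quad\text{when}\quad\mathrm{dist}(x,b)=0,\ 1,\ 2,\ 3,$$

respectively. In this game all advantages are negative at even profiles and positive at odd profiles. Their absolute values are $1$ or $H$. We call $b$ the *entry* and the four odd profiles the *exits*.

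A *label* is a pair $\lambda=(b,x)$ with $b$ even and $x$ odd. It is *losing* if $x=\bar b$, and *winning* otherwise. Let $w^\lambda\in\{1,H\}^3$ be the vector of advantages at $x$ in $f_b$. A losing label has $w^\lambda=\mathbf 1$.

*The synchronizer.* For $\lambda=(b,x)$, define

$$h_\lambda(x'):=\begin{cases}0,&x'=x,\\ \eta w_i^\lambda,&x'\text{ differs from }x\text{ only in coordinate }i,\\ \eta B,&\mathrm{dist}(x',x)=2,\\ \eta B^2,&x'=\bar x.\end{cases}$$

Its entry is $x$ and its exit is $\bar x$. Each racer's action in $\bar x$ is strictly dominant.

*Modes and nodes.* There is one mode player for each of the symbols

$$\mathsf{race}(b,j),\quad\mathsf{sync}(\lambda,j),\quad\mathsf{up}(\lambda,j)\ \ (\lambda\text{ winning}),\quad\mathsf{down}(\lambda)\ \ (\lambda\text{ losing}),$$

where $j\in\mathbb Z_4$. This gives $16+64+48+4=132$ players. We write $(k,S)$ for the configuration in which the track players play $p_k$ and exactly the mode players in $S$ play 1.

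The configurations in the table below are called *nodes*. Here $0\le k<L$, $j=k\bmod4$, and $\lambda=(b,x)$. The label $\lambda$ is arbitrary in rows 1–3, winning in rows 4–7, and losing in rows 8–10. Row 7 is omitted when $k=L-1$.

| Row | Node | Allowed racer profiles | Utility |
|---|---|---|---|
| 1 | $(k,\{\mathsf{sync}(\lambda,j)\})$ | all | $8k+h_\lambda$ |
| 2 | $(k,\{\mathsf{sync}(\lambda,j),\mathsf{race}(\bar x,j)\})$ | $\bar x$ | $8k+1$ |
| 3 | $(k,\{\mathsf{race}(b,j)\})$ | all | $8k+2+f_b$ |
| 4 | $(k,\{\mathsf{race}(b,j),\mathsf{up}(\lambda,j)\})$ | $x$ | $8k+4$ |
| 5 | $(k,\{\mathsf{up}(\lambda,j)\})$ | $x$ | $8k+5$ |
| 6 | $(k+1,\{\mathsf{up}(\lambda,j)\})$ | $x$ | $8k+6$ |
| 7 | $(k+1,\{\mathsf{up}(\lambda,j),\mathsf{sync}(\lambda,j+1)\})$ | $x$ | $8k+7$ |
| 8 | $(k,\{\mathsf{race}(b,j),\mathsf{down}(\lambda)\})$ | $x$ | $-k-3$ |
| 9 | $(k,\{\mathsf{down}(\lambda)\})$ | $x$ | $-k-2$ |
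| 10 | $(0,\{\mathsf{down}(\lambda),\mathsf{sync}(\lambda,0)\})$ | $x$ | $-1$ |

Nodes outside rows 1 and 3 are *relays*. Each relay has a *direction* $w$, equal to $\mathbf 1$ in row 2 and to $w^\lambda$ in rows 4–10. The relays at position $L$ are *terminal*.

*The utility.* Write $y=(u,g)$, where $g$ is the guards' profile and $u$ is everyone else's. Let $|g|$ be the number of guards playing 1, and let $\chi(y)\in\{0,1\}$ be the parity of $y$. Let $u^0$ consist of a fixed node of row 10 together with its allowed racer profile. There are four classes of profiles.

1. *Live profiles* have $g=\mathbf 1$ and appear in the table, which gives their utility.
2. *Side profiles* arise from a live relay profile $y$ when one racer $i$ switches. Their utility is $\phi(y)-\Lambda w_i$, where $w$ is the direction of the relay.
3. *Filler profiles* are all other profiles with $g=\mathbf 1$. Their utility is $-3\Lambda H-\chi(y)$.
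4. *Start profiles* have $g\ne\mathbf 1$. Their utility is $-5\Lambda H+|g|$ if $u=u^0$, and $-5\Lambda H-|g|-\mathrm{dist}(u,u^0)$ otherwise.

We orient the edges between adjacent nodes by the following *arrows*, which are written in terms of row numbers.

* At each rung, $1\to2\to3$.
* After a winning exit, $3\to4\to5\to6\to7\to1$, which ends one rung higher.
* After a losing exit, $3\to8\to9\to\dots\to9\to10\to1$, which descends the track to rung 0.

*Proposition 4.1:* The game has the following properties.

1. The arrows account for all adjacencies between nodes, and no four nodes form a cycle.
2. A deviation from a live profile to a profile that is not live loses at least $\Lambda/2$.
3. At a live profile every non-racer has positive advantage, with one exception. At an exit or a nonterminal relay, the player whose switch follows the outgoing arrow has advantage in $[-H,0)$.
4. Assumption 2.1 holds. No start profile and no nonterminal live profile is an equilibrium.

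*Proof:* Two adjacent nodes either share the set $S$ and have consecutive positions, or share the position and have sets differing in one element. Because of the index $j$, the first case occurs only between rows 5 and 6 and within row 9. In the second case, a two-element set is adjacent to its two singletons, and these are the listed arrows.

A four-cycle in a cube uses two coordinates. Two track coordinates would give a cycle in the track. Two mode coordinates would give sets of three different sizes. One of each would place the same two-element set at consecutive positions. None of these is possible, which proves part 1.

Live utilities lie in $[-H,H]$, and all other utilities are at most $H-\Lambda$. This gives part 2.

Every arrow has a relay as an endpoint, so it joins live profiles for only one racer profile. At that racer profile, the utility rises by $1-1/(6L)$ on $1\to2$, by $H-9k-7\in[2,H]$ on $3\to8$, and by $1$ on all other arrows. Together with parts 1 and 2, this gives part 3.

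The four classes have disjoint utility ranges. The definitions and the preceding paragraph exclude ties within the live, filler, and start classes. Adjacent side profiles belong to adjacent relays, which have the same allowed racer profile and direction but different utilities. Hence there are no ties.

At a start profile, a non-guard can improve if $u\ne u^0$, and a guard can improve otherwise. At a nonterminal live profile, either a racer or the exceptional player of part 3 can improve. □

The next proposition is proved in the Appendix.

*Proposition 4.2:* Suppose that Assumption 2.2 holds and that at least two guards play 0 in $y(0)$. With $N:=\lceil\exp(\varepsilon^9L/2)\rceil$,

$$\mathbf{Pr}\left[\tau\le\Lambda^{5N/2}\right]\le(n+10)\exp(-\varepsilon^9L/2).$$

The same holds if the utilities of any filler profiles are lowered.

### B. Congestion Games of Polynomial Size

In a congestion game each action is a set of resources. Resource $r$ costs each of its users $c_r(\sigma_r(y))$, where $\sigma_r(y)$ is its number of users. A player's utility is minus its total cost. By [12], such a game has the potential

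$$-\sum_r\sum_{l=1}^{\sigma_r(y)}c_r(l).\tag{3}$$

Every finite potential game can be represented as a congestion game [2], but the general representation uses exponentially many resources. An explicit track avoids this. As in [1, Section IV-A], actions are arbitrary sets of resources and need not be paths in a network.

*Theorem 4.1:* Fix $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$. There is a constant $c>0$ such that the following holds for all large $n$. There is an $n$-player congestion game satisfying Assumption 2.1, with two actions per player, $O(n^2)$ resources, and nonnegative nondecreasing integer costs of $O(n)$ bits, in which

$$\mathbf{Pr}\left[\tau\le2^{\exp(c2^{n/2})}\right]\le\exp(-c2^{n/2})$$

for all but a fraction $\delta$ of the initial profiles and for every process satisfying Assumption 2.2.

*Proof:* Choose $q=O(1)$ so that $(q+1)2^{-q}\le\delta$ and $d=n-135-q$ is even, say $d=2m$. Then all but a fraction $\delta$ of the profiles have at least two guards at 0.

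*The track.* For $v=(v_0,\dots,v_{m-1})\in\{0,1\}^m$, let

$$G(v):=\sum_{l=0}^{m-1}2^l\,(v_l\oplus\dots\oplus v_{m-1}).$$

This is the inverse of the reflected Gray code. It is a bijection onto $\{0,\dots,2^m-1\}$, and consecutive values have adjacent preimages. For $p=(v,v')$, put

$$k(p):=G(v)+G(v'),\qquad P(p):=\big(G(v')-G(v)\big)\big(G(v')-G(v)-1\big).$$

The points with $P(p)=0$, ordered by $k(p)$, form a path with $L=2^{m+1}-2$. It is induced, since two adjacent points on it share $v$ or $v'$ and are therefore consecutive. Off the path, $P(p)$ is an integer with $0<P(p)<4^m$. Build the game on this track with $\Lambda=7H/\eta=2^{O(n)}$.

*A short formula for the utility.* A *character* is a function $(-1)^{\sum_{i\in I}y_i}$, where $I$ is a set of players. Products of characters are characters. Write $y=(p,\xi)$, where $\xi$ lists the actions of the $O(1)$ players other than the track players.

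For $g=\mathbf 1$ and $p=p_k$ with $0<k<L$, the definition of $\phi$ has the form

$$\phi(y)/\eta=A(\xi,k\bmod4)+k\,A'(\xi,k\bmod4),\tag{4}$$

with integer-valued $A$ and $A'$. Set both to zero when $g\ne\mathbf 1$, and extend the right side to all $p$ by putting $k=k(p)$. The residue $k(p)\bmod4$ is determined by four characters, and $k(p)$ is a linear combination of $O(n)$ characters. Hence the right side of (4) is a linear combination of $O(n)$ characters.

The $O(1)$ profiles with $g=\mathbf 1$ and $p\in\{p_0,p_L\}$ can be corrected by indicators of single profiles. The utilities of the start profiles can be supplied by $O(n)$ indicators of subcubes. We obtain an integer-valued function $\phi_1$ that equals $\phi/\eta$ except where $g=\mathbf 1$ and $p$ is off the track. Define

$$\phi_2(y):=\phi_1(y)-3\|\phi_1\|_\infty Z(y),\qquad Z(y):=I\{g=\mathbf 1\}\,P(p)\,(4^m+\chi(y)).$$

The function $\phi_2$ is obtained from $\phi/\eta$ by lowering some filler utilities.

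It also has no ties. Take adjacent profiles at which $Z$ is not zero at both. Their parities differ, and $4^mP=(4^m+1)P'$ has no solution with $0<P'<4^m$. So their values of $Z$ differ, and hence so do their values of $\phi_2$.

After multiplication by a constant power of two, $-\phi_2$ is an integer combination of $O(n^2)$ characters and subcube indicators, with coefficients of size $2^{O(n)}$.

*The resources.* Each term of this combination has the form $F(\sigma)$, where $\sigma$ counts the players in some set who choose prescribed actions. Put one resource into those actions and give it the cost $c_r(l)=F(l)-F(l-1)$. Then (3) equals the scaled $\phi_2$ up to an additive constant.

To make the costs nonnegative and nondecreasing, add $Wl$ to every $c_r(l)$, where $W=2\max_{r,l}|c_r(l)|$. This adds an integer quadratic polynomial in $y$ to the double sum in (3). Up to a constant, the negative of this polynomial can be written as $\sum_{i<i'}F_{ii'}(y_i,y_{i'})$ with nonnegative integer values $F_{ii'}$.

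For each pair $i<i'$ and each pair of actions $(a,a')$, add a resource contained in just these two actions. Give it cost 0 for one user and $F_{ii'}(a,a')$ for two. These $O(n^2)$ resources restore the potential.

The process depends only on utility differences and is unchanged by positive scaling. Proposition 4.2, with $L=\Theta(2^{n/2})$, completes the proof. □

## V. Conclusion

In two-action potential games without ties and with $O(n)$-bit utilities, undiscounted JSFP with inertia has a triply exponential worst-case median settling time. The guarantee implicit in [1] can thus be improved by one exponential and no more, even for congestion games of polynomial size.

Our examples use exact proportionalities among utility differences, and we make no claim about generic games. They also concern exact equilibria or, after the utilities are normalized, exponentially accurate approximate equilibria. Finally, Theorem 2.2 shows that the median settling time is polynomial in $\gamma$ for potential games of fixed size. For generalized ordinal potential games our bound is doubly exponential in $\gamma$, and we do not know the true dependence.

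## Appendix

### A. Proofs of Proposition 4.2 and Theorem 2.1

The *margin* of player $i$ at stage $t$ is

$$\mu_i(t):=V_i^{y_i(t)}(t)-V_i^{1-y_i(t)}(t).$$

We use three observations throughout.

1. Stage $t$ is calm exactly when all margins are nonnegative.
2. Player $i$ is discontent at $t+1$ exactly when $\mu_i(t)+a_i(y(t))<0$. Its new margin is this sum, with the sign reversed if it switches.
3. Suppose that a stage is calm and that exactly one player has negative advantage. Then the profile stays fixed until that player switches. This happens almost surely, and at a calm stage.

Say that the racers are *aligned with* $w\in\mathbb R^3$ if there is a real number $\rho$ such that $|\mu_i-\rho w_i|\le E$ for each racer $i$. Adding a multiple of $w$ to the margins preserves this property.

The first claim brings play to the bottom of the ladder.

*Claim A.1:* Suppose that at least two guards play 0 in $y(0)$. With probability at least $1-n(1-\varepsilon)^L$, play passes through start profiles to $(u^0,\mathbf 1)$ and arrives there at a calm stage, with the racers aligned with $\mathbf 1$.

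*Proof:* While $g\ne\mathbf 1$, each non-guard $i$ prefers $u_i^0$ by an amount between $1$ and $2q+1$. It never leaves this action, and it is discontent until it adopts it. Let $t_0$ be the first stage with $u=u^0$.

While at least two guards play 0, all guards have the same difference between the scores of actions 1 and 0. This difference falls by 1 per stage before $t_0$ and rises by 1 per stage afterwards. No guard switches to 1 until the difference is positive. From then on it remains positive for every guard, because action 1 is better whenever $u=u^0$. Thus play almost surely reaches $(u^0,\mathbf 1)$, at a calm stage.

With probability at least $1-n(1-\varepsilon)^L$ we have $t_0\le L$. From stage $t_0$ on, the three racers have equal advantages. Their margins on arrival therefore differ by at most $2qL\le E$. □

In the next two claims the three racers play on their own, with arbitrary switching probabilities satisfying Assumption 2.2. Claim A.4 checks that the other players do not interfere.

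*Claim A.2:* Suppose that the racers play $h_\lambda$, starting from its entry at a calm stage and aligned with $w^\lambda$. With probability at least $1-3(1-\varepsilon)^L$, they first reach the exit with all three margins in $[0,1]$.

*Proof:* Write $w=w^\lambda$. Let $s_i(t)$ be the score of racer $i$'s exit action minus that of its entry action. Initially $s_i\le0$. Its increment in one stage is

* $\eta w_i\le\eta H$ if no other racer has switched;
* between $\eta B/2$ and $\eta B$ if one other racer has switched;
* between $\eta B^2/2$ and $\eta B^2$ if both others have switched.

All increments are positive, so each racer almost surely switches exactly once. Number the racers so that their switching stages satisfy $t_1\le t_2\le t_3$. With probability at least $1-3(1-\varepsilon)^L$, each racer is discontent at no more than $L$ stages. Assume this. Then $0<s_i(t_i)\le L\eta B^2$.

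By alignment, $|s_i(t_1)-\rho w_i|\le E$ for some $\rho$. Since $s_1(t_1)>0$, we have $\rho>-E$, and hence $s_i(t_1)\ge-2EH$ for every $i$. The lower bounds on the increments give

$$t_2-t_1\le\frac{4EH}{\eta B}+L,\qquad t_3-t_2\le\frac{4EH}{\eta B^2}+L.$$

The margins at stage $t_3$ are the positive numbers $s_i(t_3)$, and

$$s_i(t_3)\le L\eta B^2+\eta H(t_2-t_1)+\eta B(t_3-t_2)\le3L\eta B^2+\frac{8EH^2}{B}=1.$$

□

A race *ends* at the first calm stage at which the racers' profile is odd. It is *lost* if this profile is $\bar b$, and *won* otherwise.

*Claim A.3:* Suppose that the racers play $f_b$, starting from $b$ at a calm stage with margins that differ by at most 1.

1. The race is lost with probability at least $\varepsilon^6$.
2. With probability at least $1-(1-\varepsilon^9)^L$, the race ends within $12L^2H$ stages of its first active stage, with all margins in $[0,E]$.

*Proof:* At $b$ all margins fall by 1 per stage. At the first active stage $t_1$, they lie in $[-1,1)$ before the racers decide. If nobody switches at $t_1$, all three racers are discontent at $t_1+1$. If all three then switch, the race ends at $\bar b$. This has probability at least $\varepsilon^6$, which proves part 1.

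For part 2, we give a schedule that ends the race using at most three active stages, from any point in the race. At the first of them, let all discontent racers switch. This stage is calm, so either the race ends or the profile is even. In the latter case, let $J$ be the set of discontent racers at the next active stage.

* If $|J|$ is odd, let all of $J$ switch. The race ends.
* Suppose that $|J|=2$ and that some $i\in J$ currently plays $b_i$. Its advantage is $-1$, so its margin is at least $-1$. Let only the other member of $J$ switch. The new profile is at distance 1 from $b$. There all advantages are positive, and that of racer $i$ is $H$. The race ends at the next stage, which is inactive.
* Otherwise the profile is at distance 2 from $b$, and $J$ consists of the two racers who differ from $b$. Let both switch. This gives a calm stage at $b$, and one of the previous cases applies at the next active stage.

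The schedule is obeyed with conditional probability at least $\varepsilon^9$. Hence, with probability at least $1-(1-\varepsilon^9)^L$, the race ends after at most $3L$ active stages. Assume this.

Margins are nonnegative at inactive stages, and advantages have absolute value at most $H$. A racer who is discontent at stage $t$ therefore has $|\mu_i(t)|\le3LH$.

Consider an active stage $t$ before the end. If the profile at $t$ is odd, then stage $t+1$ is active or ends the race. If it is even, a racer who was discontent at $t$ has advantage at most $-1$, so another active stage occurs within $3LH+1$ stages. Thus the race ends within $3L(3LH+1)\le12L^2H$ stages of $t_1$. The final margins are at most $1+12L^2H^2\le E$. □

We return to the full game. A *round* consists of a visit to a synchronizer node and the following visit to a race node. It *starts properly* if play arrives at the entry of the synchronizer at a calm stage, with the racers aligned with the corresponding $w^\lambda$. It is *regular* if it starts properly and the events of Claim A.2 and of Claim A.3, part 2, both occur.

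*Claim A.4:* Conditional on any history up to a proper start, the round is regular with probability at least $1-4(1-\varepsilon^9)^L$. It is regular and won with probability at most $1-\varepsilon^6$. After a regular round, play almost surely follows the arrows to a terminal node or to the proper start of another round.

*Proof:* Until the racers reach the exit of the synchronizer, all other players have positive advantage. So Claim A.2 applies. On its event, the exit is reached at a calm stage, with racer margins that differ by at most 1.

By observation 3 and Proposition 4.1, play then moves through row 2 to the entry of the race. Along the way the racers' advantages are positive multiples of $\mathbf 1$. Thus the hypotheses of Claim A.3 hold on arrival.

During the race, a non-racer can have negative advantage only if its switch leads to the relay of an exit. At the entry, that switch leads to a profile that is not live. The player therefore has margin at least $\Lambda/2$ by the first active stage of the race. In the next $12L^2H$ stages it loses at most $12L^2H^2\le\Lambda/4$. So only racers can move during this period. Claims A.2 and A.3 now give both probability bounds.

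A regular round ends at a calm stage at the exit of some label $\lambda'$. The racer margins lie in $[0,E]$, so they are aligned with $w^{\lambda'}$. By observation 3, play then follows the arrows. At the exit and at every relay before the next synchronizer, the racers' advantages are positive multiples of $w^{\lambda'}$. That synchronizer has the label $\lambda'$, so the next round starts properly. □

It remains to measure time. Consider play from its arrival at $(u^0,\mathbf 1)$, for as long as the rounds are regular. We distinguish three kinds of *rests*:

* a *relay rest* consists of the stages of one visit to a relay;
* an *entry rest* lasts from the arrival at a synchronizer or race node until just before the first racer switches;
* an *exit rest* lasts from the first calm stage at an exit until just before the node changes.

Each rest begins at a calm stage, has a constant profile, and contains at least one stage. Consecutive rests are contiguous, except that an entry rest and its exit rest may be separated by the racers' moves.

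*Claim A.5:* Each rest after the first is more than $\sqrt\Lambda$ times as long as the preceding rest.

*Proof:* Let the two lengths be $\ell'$ and $\ell$, in order of time. Let $i$ be a player whose switch ends the later rest. We show that its margin at the beginning of that rest is at least $\Lambda\ell'/4$.

If the later rest is an entry rest, then $i$ is a racer and the earlier rest is a relay rest. There its advantage was at least $\Lambda$.

If the later rest is an exit rest, then $i$ had advantage at least $\Lambda/2$ throughout the entry rest. As in the proof of Claim A.4, it lost at most $\Lambda/4$ between the two rests.

Finally, suppose that the later rest is at a relay $\nu'$, entered from the node $\nu$ and left for the node $\nu''\ne\nu$. A switch by $i$ at $\nu$ gives the fourth corner of the square through $\nu,\nu',\nu''$. By Proposition 4.1 this corner is not a node. So $i$ had advantage at least $\Lambda/2$ throughout the earlier rest.

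During the later rest, the margin of $i$ falls by at most $H$ per stage. Hence $\ell>\Lambda\ell'/(4H)\ge\sqrt\Lambda\,\ell'$. □

*Proof of Proposition 4.2:* On the event of Claim A.1, the first round starts properly at rung 0. A regular round that is won raises the rung by one, and a regular round that is lost returns it to 0. While the rounds are regular, play can therefore reach a terminal node only after $L$ consecutive wins.

By Claim A.4, a specified sequence of $L$ consecutive rounds is regular and won with probability at most $(1-\varepsilon^6)^L$. Consider the event that Claim A.1 succeeds and that the first $N$ rounds all take place and are regular. By a union bound, this event fails with probability at most

$$n(1-\varepsilon)^L+4N(1-\varepsilon^9)^L+N(1-\varepsilon^6)^L\le(n+5N)e^{-\varepsilon^9L}\le(n+10)e^{-\varepsilon^9L/2}.$$

On this event, no equilibrium is played up to the end of the exit rest of the $N$th race. Each round, together with the relay before it, contributes six rests. By Claim A.5, the last of these rests is longer than $\Lambda^{(6N-1)/2}\ge\Lambda^{5N/2}$.

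The only property of the filler utilities used above is that they are at most $H-\Lambda$. They may therefore be lowered. □

*Proof of Theorem 2.1:* Choose $q$ with $(q+1)2^{-q}\le\delta$, so that all but a fraction $\delta$ of the profiles have at least two guards at 0. Put $d=n-135-q$.

There is an absolute constant $\kappa>0$ such that, for every $d\ge2$, the cube $\{0,1\}^d$ contains an induced cycle with at least $\kappa2^d$ vertices [10], [11]. Deleting one vertex gives a track with $L=\Theta(2^n)$. In particular, $L\ge n$ for large $n$.

The quantity $7H/\eta$ is a fixed polynomial in $L\le2^n$. If $C$ is large and $M\ge2^{Cn}$, we may therefore take $\Lambda=\lfloor\sqrt M\rfloor$. The function $\phi/\eta$ is integer valued, and its range has length at most $7\Lambda H/\eta\le\Lambda^2\le M$. After a constant is added, it takes values in $\{0,\dots,M\}$. Neither the scaling nor the shift changes the process.

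Since $\Lambda^{5/2}\ge(\Lambda+1)^2>M$, Proposition 4.2 gives

$$\mathbf{Pr}\left[\tau\le M^{\exp(\varepsilon^9L/2)}\right]\le(n+10)\exp(-\varepsilon^9L/2).$$

The theorem follows for sufficiently small $c$ and sufficiently large $C$. □
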